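\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand\norm[1]{\lVert#1\rVert}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Three Neighbors Suffice: Gap-Free Asymptotic Rates by Neighbor Choice in Small-Step Averaging and Scalar Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dual decentralized optimization, two neighbors at a time take a gradient step on the variable of their common edge. On graphs of bounded degree, the known linear rates of this method are proportional to the spectral gap, whether neighbors are picked at random or by the Gauss-Southwell rule. We determine how much the choice of neighbor can gain asymptotically when the stepsize is fixed and an activated node is allowed to wait.
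Consider scalar problems of bounded condition number on connected $n$-node graphs of bounded degree, with a stepsize below a small constant. If \emph{one node has three neighbors}, there is a schedule, depending on the instance, whose asymptotic rate is within a constant of the rate of uniform choice on the complete graph. This order is optimal. On paths and cycles, the only other connected graphs, every rule is slower by a factor of order $n^2$ on some instance.
For averaging, in any dimension, the schedule can be made periodic and \emph{independent of the data}. This costs a factor $O(h^{2/3}+\log n)$, where $h$ is the length of the longest chain of nodes of degree at most two. On the square grid the stepsize need not be small: plain pairwise averaging, performed in a suitable periodic order, has rate $\Omega(1/\log n)$ per round, against order $1/n$ for randomized gossip and $1/\sqrt n$ for accelerated gossip.
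These rates set in after a polynomial transient and come with large constants, so they describe the limits of neighbor choice and are not yet practical methods.
\end{abstract}

\section{Introduction}

Let $n$ nodes be linked by a connected graph $\Gcal$ of maximum degree $N$. Node $i$ holds a $\mu$-strongly convex and $M$-smooth function $f_i$, and the network has to solve
\begin{equation}\label{eq:primal}
\underset{\theta\in\Rbb^d}{\text{minimize}}\quad \sum_{i=1}^n f_i(\theta).
\end{equation}
We write $\kappa=M/\mu$. The basic example is \emph{averaging}, where $f_i(\theta)=\frac12\norm{\theta-b_i}_2^2$.

Costantini, Liakopoulos, Mertikopoulos and Spyropoulos \cite{pick} solve the dual of \eqref{eq:primal} by \emph{set-wise coordinate descent} (CD). At each iteration a uniformly random node activates and picks a neighbor, and the pair takes a gradient step of size $\eta$ on the dual variable of its edge. With a uniform pick (SU-CD), the rate per iteration is of order $\eta\gamma/(MnN)$, where the \emph{spectral gap} $\gamma$ is the smallest positive eigenvalue of the Laplacian. With the Gauss-Southwell pick (SGS-CD), their guarantee improves by a factor of at most $N$.

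On a sparse network this factor is a constant, whereas $1/\gamma$ can be of order $n^2$. The Gauss-Southwell pick, however, only optimizes the next step. This leaves open the general form of the question behind \cite{pick}: \emph{if the update is fixed and only the choice of neighbor is free, what is the best linear rate, and does it depend on the spectral gap?}

One would expect that it does. A pairwise update is a diffusion step, and diffusion removes smooth error profiles slowly. We show that, for asymptotic rates, this intuition is right on paths and cycles and fails on all other graphs. Here we say that a method has \emph{asymptotic rate} $\rho$ if its expected suboptimality after $k$ iterations is at most a constant times $e^{-\rho k}$.

The reason is that a node and three of its neighbors can reverse the sign of their error using diffusion steps alone, so these four nodes form a damped oscillator. We first steer almost all of the error into the oscillator. Each reversal then sends a wave along a spanning tree, and the wave cancels what the previous one left behind. The waves follow one another at a constant distance, so the error shrinks by a constant factor in a time that does not depend on the size of the graph.

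We depart from the model of \cite{pick} in one respect: an activated node may find that its intended partner is not ready, and then no update takes place. In the following summary, $N$ and $\kappa$ are treated as constants and $\mu=1$.
\begin{itemize}
\item Let $d=1$, $N\ge3$ and $\eta\le10^{-7}\kappa^{-12}/N$. Every instance admits a schedule of picks with asymptotic rate $\Omega(\eta/n)$ (Theorem \ref{th:main}), and no rule has a rate of larger order. The schedule is computed from the instance, including its solution. Its speedup over SU-CD can be of order $n^2$ already for $N=3$.

\item For averaging with any $d$, under the same conditions on $N$ and $\eta$, one periodic schedule works for all data. Its asymptotic rate is $\Omega\big(\eta/(n(h^{2/3}+\log n))\big)$, where $h$ bounds the length of chains of nodes of degree at most two (Theorem \ref{th:oblivious}). It depends only on $\Gcal$ and $\eta$, and an activated node contacts a single neighbor.

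\item On paths and cycles there is an averaging instance on which every sequence of updates with $\eta\le1/2$ has rate $O(\eta/n^3)$, which is the order of SU-CD (Theorem \ref{th:cycle}).

\item On the square grid, the first two results hold for every fixed $\eta\le1/2$ (Theorem \ref{th:grid}). This includes the stepsize used in \cite{pick} and exact pairwise averaging.
\end{itemize}
In all the positive results, the stated rate sets in after a transient that is polynomial in $n$.

\section{Related work}

For fixed selection probabilities, Boyd et al.\ \cite{boyd} showed that the rate of gossip is governed by the spectral gap of the expected update. When the degree is bounded, optimizing the probabilities changes this gap by at most a constant factor. Greedy selection was introduced for averaging in \cite{gge}, where its worst-case one-step gain is shown to be at most $N$. It was extended to optimization in \cite{verma,pick,setwise}. The rates in these works come from the progress made in one step, and they inherit the spectral gap.

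Faster methods usually change the update. Momentum replaces $\gamma$ by $\sqrt\gamma$ \cite{scaman,even}, and gives a rate of order $1/n$ per round on every graph \cite{olshevsky}. With memory, or with weights that vary in time, averaging can be completed in finitely many steps \cite{sundaram,hendrickx}. We do not compete with those schemes: we keep one stepsize and the plain update, and change only the order. The lower bound of \cite{scaman} uses infinite-dimensional functions with $\kappa>1$, so it covers neither averaging nor scalar problems.

The closest work studies deterministic orders for plain gossip. Periodic schedules are treated in \cite{liu}. There, on a tree whose edges are each used once per period, the rate does not depend on the order. Our periods use each edge many times. Shi et al.\ \cite{shi} proved that exact pairwise averaging on the complete graph can terminate for all data if and only if $n$ is a power of two. Lower bounds are known for smooth time-invariant updates on the path \cite{line}, and for the time that convex updates need to cross a sparse cut \cite{narayanan}. The latter shows that a transient is unavoidable. We know of no earlier result in which the order alone removes the spectral gap from the rate on general sparse graphs.

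Several ideas come from elsewhere. The best rate of a data-independent schedule is a lower spectral radius, a quantity whose behavior is tied to the existence of dominated splittings \cite{bochi}. Diffusion equations with suitably varying coefficients can have solutions that decay abnormally fast \cite{miller}, and the heat equation can be driven to rest from its boundary \cite{fattorini}. Our construction is a discrete relative of these facts, although it uses none of them. Lemma \ref{lem:merge} treats one input at a time, as is done for synchronizing automata \cite{cerny}. Theorem \ref{th:cycle} combines the determinant positivity of Karlin and McGregor \cite{karlin} with a weighted logarithmic estimate in the manner of Moser \cite{moser}.

\section{Dual formulation}

Let $A$ be the incidence matrix of $\Gcal$ and $f_i^*$ the conjugate of $f_i$. As in \cite{pick}, the dual of \eqref{eq:primal} has one variable $\lambda_\ell\in\Rbb^d$ per edge and consists in minimizing
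\[
F(\lambda)=\sum_{i=1}^n f_i^*\big((A\lambda)_i\big).
\]
The estimate of node $i$ is $\theta_i=\nabla f_i^*((A\lambda)_i)$. To \emph{fire} the edge $\ell=(i,j)$ is to perform the update
\begin{equation}\label{eq:update}
\lambda_\ell\leftarrow\lambda_\ell-\eta\nabla_\ell F(\lambda),\qquad \nabla_\ell F(\lambda)=A_{i\ell}(\theta_i-\theta_j).
\end{equation}
We write $\Delta=F(\lambda)-\min F$ for the suboptimality and $\Delta^0$ for its initial value. Dividing the $f_i$, $\lambda$ and $\eta$ by $\mu$ does not change the estimates, so \emph{from now on $\mu=1$ and $M=\kappa$}. We always assume $0<\eta\le1/2$.

Until Section \ref{sec:oblivious} we take $d=1$. Let $\theta^*$ solve \eqref{eq:primal}. We call
\[
y_i=(A\lambda)_i-f_i'(\theta^*)\qquad\text{and}\qquad x_i=\theta_i-\theta^*
\]
the \emph{charge} and the \emph{level} of node $i$, and we call $y$ the \emph{state}. The charges sum to zero. We have $x_i=\phi_i(y_i)$, where $\phi_i(0)=0$ and all difference quotients of $\phi_i$ lie in $[1/\kappa,1]$. Firing $(i,j)$ moves the charge $\eta(x_i-x_j)$ from $i$ to $j$. Moreover,
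\begin{equation}\label{eq:energy}
\Delta=\sum_{i=1}^n\int_0^{y_i}\phi_i,\qquad \frac{\norm{y}_2^2}{2\kappa}\le\Delta\le\frac{\norm{y}_2^2}{2}.
\end{equation}

\begin{lemma}\label{lem:basic}
Firing $(i,j)$ lowers $\Delta$ by at least $\frac\eta2(x_i-x_j)^2$. It increases neither $\norm{y}_1$ nor the $\ell_1$ distance between two states. Firings of disjoint edges commute.
\end{lemma}
\begin{proof}
The function $F$ is $2$-smooth in each coordinate, so the decrease is at least $(\eta-\eta^2)(x_i-x_j)^2$. For two states, write $\phi_i(y_i)-\phi_i(y_i')=\alpha_i(y_i-y_i')$ with $\alpha_i\in[0,1]$. A firing then multiplies $y-y'$ by a column-stochastic matrix, and the choice $y'=0$ gives the claim on $\norm{y}_1$. Finally, a firing reads and changes only the charges of its endpoints.
\end{proof}

A \emph{round} is the firing of all the edges of a matching. To \emph{relax} a connected set $S$ is to replace its charges by the unique charges $\bar y_i$ that have the same sum and a common level $\bar x$. Since $\bar y_i=m_i\bar x$ for some $m_i\in[1,\kappa]$,
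\begin{equation}\label{eq:share}
\bar y_i=\frac{m_i}{\sum_{j\in S}m_j}\sum_{j\in S}y_j .
\end{equation}
Each $\bar y_i$ is a nondecreasing function of the total charge of $S$. It is also $1$-Lipschitz, because the increments of the $\bar y_i$ add up to the increment of the total. Relaxation can be approximated by firings.

\begin{lemma}\label{lem:relax}
Let $S$ be connected with $m$ nodes. For every state and every $t$, there are $t$ rounds inside $S$ that bring the state within $\ell_1$ distance
\[
\sqrt{\kappa m}\,\exp\Big(-\frac{\eta t}{2\kappa m^2\min\{N,m\}}\Big)\sum_{i\in S}|y_i|
\]
of the relaxed state.
\end{lemma}
\begin{proof}
The excess of $\Delta$ over its relaxed value is $X=\sum_{i\in S}\int_{\bar y_i}^{y_i}(\phi_i-\bar x)$, and
\[
\frac1{2\kappa}\sum_{i\in S}(y_i-\bar y_i)^2\le X\le\frac\kappa2\sum_{i\in S}(x_i-\bar x)^2 .
\]
Let $D$ be the sum of $(x_i-x_j)^2$ over a spanning tree of $S$. The level $\bar x$ lies in the convex hull of the $x_i$, so $(x_i-\bar x)^2\le mD$ and $X\le\kappa m^2D/2$. The tree is a union of $\min\{N,m\}$ matchings. By Lemma \ref{lem:basic}, the best of them lowers $X$ by at least $\eta X/(\kappa m^2\min\{N,m\})$. Initially $X\le\frac12\sum_{i\in S}y_i^2$, and the claim follows.
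\end{proof}

\section{Scheduled Set-wise Coordinate Descent}

We describe a selection rule by the order in which it fires the edges.

\begin{definition}[\textit{\textbf{Schedule}}]
A schedule is a sequence of rounds. We write $\Delta^{[t]}$ for the suboptimality after its first $t$ rounds.
\end{definition}

A schedule can be run under random activations and without a common clock, as shown in Algorithm \ref{alg:main}. We write $\Delta^k$ for the suboptimality after $k$ iterations.

\begin{algorithm}[t]
\caption{Scheduled set-wise CD (SS-CD)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stepsize $\eta$ and, at each node, the list of its partners in the order of the schedule
\FOR{$k=1,2,\ldots$}
\STATE A uniformly random node $i$ activates and contacts the next partner $j$ on its list
\IF{the next partner on the list of $j$ is $i$}
\STATE Nodes $i$ and $j$ perform \eqref{eq:update}, and both advance their lists
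\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:async}
With $t=\lfloor k/(5n)\rfloor$, SS-CD satisfies $\Ebb\Delta^k\le\Delta^{[t]}+ne^{-k/(2n)}\Delta^0$.
\end{lemma}
\begin{proof}
A scheduled firing has at most two predecessors, namely the previous firings at its endpoints. Once they are done, it is executed at the next activation of one of its endpoints. Start from a firing of the first $t$ rounds and repeatedly step back to the predecessor that was executed last. This gives a chain of at most $t$ firings. The firing is executed as soon as an endpoint of each member of the chain has activated, in order.

For a fixed chain, this takes more than $k$ iterations with probability at most $\Pr[\mathrm{Bin}(k,2/n)<t]\le2^t(1-1/n)^k$. There are at most $nt2^t$ chains. Hence the first $t$ rounds are complete after $k$ iterations, except with probability $n8^te^{-k/n}\le ne^{-k/(2n)}$.

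When they are complete, the other executed firings can be commuted to the end, where they only lower $\Delta$. In all cases $\Delta^k\le\Delta^0$.
\end{proof}

Thus a rate $\rho\le1$ per round gives a rate $\rho/(5n)$ per iteration. The next remark shows what can be hoped for.

\begin{remark}\label{rem:limit}
Consider any rule that, without seeing future activations, fires at most one edge of the activated node. By convexity, firing $\ell$ lowers $F$ by at most $\eta|\nabla_\ell F|^2$. Since $F$ is $2N$-smooth, the expected decrease is at most $\frac{2\eta}{n}\norm{\nabla F}_2^2\le\frac{8\eta N}{n}\Delta$. Therefore $\Ebb\Delta^{k+1}\ge(1-8\eta N/n)\,\Ebb\Delta^k$ on every instance.
\end{remark}

In the next two subsections we build a schedule that matches this order. Assume that
\begin{equation}\label{eq:step}
N\ge3\qquad\text{and}\qquad\eta\le10^{-7}\kappa^{-12}/N .
\end{equation}
Pick a node $0$ with three neighbors $1,2,3$, and call $K=\{0,1,2,3\}$ the \emph{core}. Extend its three edges to a spanning tree rooted at $0$. Only edges of this tree will be fired. The \emph{generation} of a node is its distance to $K$ in the tree.

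For $j\ne0$, let $T_j$ be the subtree rooted at $j$, and let \emph{edge $j$} be the edge between $j$ and its parent $p(j)$. We work with the variables of Table \ref{tab:notation}. They satisfy
\begin{equation}\label{eq:flows}
y_i=v_i-z_i\quad\text{for every node } i .
\end{equation}
Among the $v_j$ with $j\neq0$, firing edge $j$ changes only $v_j$, to which it adds $\eta(x_{p(j)}-x_j)$. Condition \eqref{eq:step} will be used through its two consequences
\begin{equation}\label{eq:step2}
2\eta\le(5\kappa^2)^{-6}\qquad\text{and}\qquad4\eta\le q .
\end{equation}
Unless stated otherwise, constants in $O(\cdot)$ may depend on $\kappa$ and $N$.

\begin{table}[t]
\centering
\caption{Tree variables and constants}\label{tab:notation}
\begin{tabular}{|ll|}\hline
$v_j$ ($j\ne0$) & Total charge of the subtree $T_j$\\
$v_0$ & $-(v_1+v_2+v_3)$\\
$z_i$ & Sum of $v_j$ over the children $j$ of $i$ that are not in $K$\\
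$\beta$ & $(4\kappa)^{-4}$\\
$\epsilon$ & $\beta/(24\kappa)$\\
$q$ & $\epsilon\beta/N$\\\hline
\end{tabular}
\end{table}

\subsection{Moving the error into the core}

Our first goal is a state in which all the $v_j$ outside the core are exponentially smaller than those inside. The obstacle is the fixed stepsize. Stopping a variable as it crosses zero only gives a relative precision of order $\eta$. We gain precision one digit at a time.

A \emph{move} is either the relaxation of a connected set or a \emph{burst}, which is any number of consecutive firings of one edge. An infinite burst relaxes the two endpoints. We argue with exact moves, and approximate them in Lemma \ref{lem:concentrate}.

In the next two lemmas, $R$ is a subtree that contains $K$, the state is supported on $R$, and all moves and subtrees are taken inside $R$. We fix a node $j\in R$ of generation one, and label the core so that $p(j)\in\{0,1\}$. Then $T_j$, $T_2$ and $T_3$ are disjoint. The \emph{middle} $R\setminus(T_j\cup T_2)$ is connected and contains the nodes $0$ and $3$.

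\begin{lemma}\label{lem:valve}
Suppose that $v_j$ and $v_2$ have, in some order, the values $P\ge Q>0$, and let $\frac14Q(Q/P)^2\le\tau\le\frac14Q$. Then $O(n\log(1+P/Q))$ moves bring the variable of value $P$ into $[\tau/2,\tau]$ and leave the other one unchanged.
\end{lemma}
\begin{proof}
Let $v_i$ be the variable to be changed. Suppose that $v_i=u\ge0$. Relax $T_i$, relax the middle, and then apply an infinite burst to edge $i$. Let $G(u)$ be the resulting value of $v_i$. We claim that $G$ is nondecreasing and $1$-Lipschitz, and that
\begin{equation}\label{eq:G}
\frac{u}{(1+\kappa)^2}-Q\le G(u)\le u-\frac{u+Q}{2n\kappa}.
\end{equation}

Before the burst, let $u_1\ge0$ be the charge of $T_i\setminus\{i\}$, and let $-u_2$ be the charge of the middle without $p(i)$. Both $u_1$ and $u_2$ are nondecreasing $1$-Lipschitz functions of $u$. The middle has charge $-(u+Q)$ and at least two nodes, so \eqref{eq:share} gives $u_2\ge(u+Q)/(1+\kappa)$. The pair $\{i,p(i)\}$ has charge $u_2-u_1-Q$, and therefore
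\[
G(u)=u_1+w(u_2-u_1-Q)\quad\text{for some }w\in\big[\tfrac1{1+\kappa},1\big].
\]
This gives the lower bound in \eqref{eq:G}. In the same way, an increment of $G$ is a convex combination of the increments of $u_1$ and $u_2$, so $G$ is nondecreasing and $1$-Lipschitz.

During the burst we have
\begin{equation}\label{eq:burst}
0\le x_i-x_{p(i)}\le2\big(v_i-G(u)\big).
\end{equation}
At its start, $x_i-x_{p(i)}\ge(u+Q)/(n\kappa)$. This gives the upper bound in \eqref{eq:G}.

\emph{Targets.} Let $\tau_0=\tau$, and choose $\tau_{l+1}>\tau_l$ with $G(\tau_{l+1})=\tau_l$, which is possible by \eqref{eq:G} and continuity. Let $m\ge1$ be the first index with $\tau_m\ge P$, and put $B=5\kappa^2$. By \eqref{eq:G},
\[
1+\frac1{2n\kappa}\le\frac{\tau_{l+1}+Q}{\tau_l+Q}\le B .
\]
Hence $m=O(n\log(1+P/Q))$ and $P\le\tau_m\le2QB^m$.

\emph{Tracking.} For $l=m,\ldots,1$ we proceed as follows, starting from a value $v_i=u\in[\tau_{l-1},\tau_l]$. Relax $T_i$ and the middle, and fire edge $i$ until $v_i\le\tau_{l-1}$, with an infinite burst if necessary. This is possible because $\xi=\tau_{l-1}-G(u)$ lies in $[0,\tau_l-u]$.

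By \eqref{eq:burst}, one firing multiplies $v_i-G(u)$ by at least $1-2\eta$. So the new value $u'$ satisfies $u'-G(u)\ge(1-2\eta)\xi$, that is,
\[
0\le\tau_{l-1}-u'\le2\eta\,\xi\le2\eta\,(\tau_l-u).
\]
If $l\ge2$, we also have $u'\ge G(u)\ge G(\tau_{l-1})=\tau_{l-2}$, so the procedure can continue. By \eqref{eq:step2}, the final value falls short of $\tau$ by at most
\[
(2\eta)^m\,2QB^m\le2QB^{-5m}\le2QB^{-3}(2Q/P)^2\le\tfrac{8}{125}Q(Q/P)^2\le\tau/2. \qedhere
\]
\end{proof}

Lemma \ref{lem:valve} inverts and squares the ratio of two variables of equal sign. The third branch of the core is what allows us to give them equal signs in the first place.

\begin{lemma}\label{lem:cut}
Let $y\neq0$ and $0<\delta\le1/(2n^3\kappa^2)$. There are $O(n\log(1/\delta))$ moves leading from $y$ to a state $y'$, and a state $y''$ supported on $R\setminus T_j$, such that
\[
\norm{y'-y''}_1\le\delta\norm{y''}_1,\qquad\delta^4\norm{y}_1\le\norm{y''}_1\le\norm{y}_1 .
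\]
\end{lemma}
\begin{proof}
To \emph{hold} edge $i$ is to relax the two components of $R$ without that edge. This leaves $v_i$ unchanged. By \eqref{eq:share}, the charges within each component then have equal signs and magnitudes at least $|v_i|/(n\kappa)$. Every other edge $l$ of $R$ has one of its sides inside a component, so $|v_l|\ge|v_i|/(n\kappa)$.

Some edge has $|v_i|\ge\norm{y}_1/(2n)$. Hold that edge, and then hold edge $3$. Now $v_j$ and $v_2$ have the same sign, which by symmetry we take to be positive. Both lie in $[\delta\norm{y}_1,\norm{y}_1]$.

Let $r_1\in[\delta,1]$ be the ratio of the smaller to the larger. When the current ratio is $r_s$ and the smaller value is $Q$, apply Lemma \ref{lem:valve} with $\tau=Q\max\{r_s^2/4,\delta\}$. The two variables exchange roles, and the new ratio satisfies
\[
\tfrac12\max\{r_s^2/4,\delta\}\le r_{s+1}\le\max\{r_s^2/4,\delta\}.
\]
Stop at the first $s\ge2$ for which $r_s\le\delta$ and $v_j$ is the smaller variable.

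Among $r_2,\ldots,r_{s-1}$, the ratios that exceed $\delta$ form an initial segment. Each of them is at most the square of the previous one, so their product is at least $\delta^2$. There is at most one other ratio, and it is at least $\delta/2$. Thus
\[
v_2\ge\delta\norm{y}_1\,r_2\cdots r_{s-1}\ge\tfrac12\delta^4\norm{y}_1,\qquad0<v_j\le\delta v_2 .
\]
Since $r_1\cdots r_{s-1}\ge\delta^4/2$ and $r_2,\ldots,r_{s-1}\le1/4$, the number of moves is $O(n\log(1/\delta))$.

Finally, relax $T_j$ and call the result $y'$. Let $y''$ be obtained from $y'$ by transferring all the charge of $T_j$ to $p(j)$. Then $\norm{y'-y''}_1=2v_j$ and $2v_2\le\norm{y''}_1\le\norm{y'}_1\le\norm{y}_1$.
\end{proof}

\begin{lemma}\label{lem:concentrate}
From any state $y\ne0$, there are $O(n^5/\eta)$ rounds leading to a state in which
\[
a:=\max\{|v_1|,|v_2|,|v_3|\}\ge e^{-O(n)}\norm{y}_1\qquad\text{and}\qquad|v_j|\le q^na\quad\text{for all }j\notin K .
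\]
\end{lemma}
\begin{proof}
There are $r\le4N$ nodes of generation one. Let $\delta=\min\{q^n/(100N),\,1/(2n^3\kappa^2)\}$, so that $\log(1/\delta)=O(n)$. Remove the $r$ subtrees one at a time by Lemma \ref{lem:cut}, using the parameter $\delta_l=\delta^{5^{r-l}}$ for the $l$-th. We start from $y^{(0)}=y$, and let $y^{(l)}$ be the state $y''$ produced from $y^{(l-1)}$.

The state $y^{(r)}$ is supported on $K$. Put $Y=\norm{y^{(r)}}_1$. Since $\sum_{l'>l}4\cdot5^{r-l'}=5^{r-l}-1$, we have
\[
\delta_l\norm{y^{(l)}}_1\le\delta Y\qquad\text{and}\qquad Y\ge\delta^{5^r}\norm{y}_1=e^{-O(n)}\norm{y}_1 .
\]

In total there are $O(n^2)$ moves. Replace each relaxation by the rounds of Lemma \ref{lem:relax}, and truncate long bursts. With $O(n^3/\eta)$ rounds per move, the errors made in these replacements add up to at most $\delta Y$. By Lemma \ref{lem:basic}, errors do not grow afterwards, and neither do the differences $y'-y''$.

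The final state is therefore within $(r+1)\delta Y\le q^nY/20$ of $y^{(r)}$. In $y^{(r)}$, all $v_j$ with $j\notin K$ vanish and $\max\{|v_1|,|v_2|,|v_3|\}\ge Y/6$. Hence $a\ge Y/9$ and $|v_j|\le q^nY/20\le q^na$.
\end{proof}

\subsection{Damping the error by waves}

We now describe the oscillator. As an example, take averaging on the core alone, with $y_1=1$, and relax all the nodes except one, leaving out $1,2,3,1$ in turn. The charges left out are $1,-\frac13,\frac19,-\frac1{27}$. Thus $y_1$ has changed sign. The next lemma shows that this survives nonlinearity and small perturbations.

\begin{lemma}[\textit{\textbf{Flip}}]\label{lem:flip}
Suppose that $|v_1|=a\ge|v_2|,|v_3|$ with $a>0$, and that $|z_i|\le\epsilon a$ for all $i\in K$. Then $O(\kappa\log(2\kappa)/\eta)$ firings of core edges, with an absolute constant, lead to values $v_i'$ such that
\begin{itemize}
\item[(a)] $v_1'$ has the sign opposite to $v_1$, and $v_0',v_2',v_3'$ have the sign of $v_1$;
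\item[(b)] $\beta a\le|v_i'|\le|v_1'|\le(1-\frac1{2\kappa})a$ for all $i\in K$.
\end{itemize}
\end{lemma}
\begin{proof}
Firing core edges does not change the $z_i$, and it keeps $\sum_{i\in K}|y_i|\le7a$. For $l\in\{1,2,3\}$, let a \emph{pass at $l$} relax $K\setminus\{l\}$ up to an $\ell_1$ error $\epsilon a$. By Lemma \ref{lem:relax} this takes $O(\kappa\log(2\kappa)/\eta)$ firings, and it leaves $v_l$ unchanged.

By \eqref{eq:flows}, the charge of $K\setminus\{l\}$ is within $3\epsilon a$ of $-v_l$. So after the pass, \eqref{eq:share} and \eqref{eq:flows} give, for every $i\in K\setminus\{l\}$,
\[
|v_i+w_iv_l|\le5\epsilon a\quad\text{for some }w_i\in\big[\tfrac1{3\kappa},1-\tfrac2{3\kappa}\big].
\]
If $|v_l|\ge(4\kappa)^{-3}a$, then $5\epsilon a\le|v_l|/(12\kappa)$, and hence
\[
-\frac{v_i}{v_l}\in\Big[\frac1{4\kappa},\,1-\frac1{2\kappa}\Big].
\]
Make passes at $1,2,3,1$. The four values $v_l$ alternate in sign, and their magnitudes are at least $a$, $(4\kappa)^{-1}a$, $(4\kappa)^{-2}a$ and $(4\kappa)^{-3}a$. The last display thus applies to all four passes, and gives (a) and (b).
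\end{proof}

A node whose variable $v_i$ is large can impose its sign on its children, with a magnitude of our choice.

\begin{lemma}[\textit{\textbf{Push}}]\label{lem:push}
Let $i$ be a node, let $J$ be the set of its children outside $K$, and let $b>0$ and $\sigma\in\{\pm1\}$. Suppose that $\beta b\le\sigma v_i\le b$ and that, for all $j\in J$,
\[
|v_j|\le qb/\beta,\qquad\sigma v_j\le qb/4,\qquad|z_j|\le\epsilon b .
\]
Then at most $1/\eta$ firings of the edges $j\in J$ bring every $\sigma v_j$ into $[qb/4,\,3qb/4]$.
\end{lemma}
\begin{proof}
Take $\sigma=1$. For each $j\in J$ in turn, fire edge $j$ until $v_j\ge qb/4$. These firings change neither $v_i$ nor the $z_j$ with $j\in J$. As long as all $|v_j|\le qb/\beta=\epsilon b/N$, equation \eqref{eq:flows} gives $(\beta-\epsilon)b\le y_i\le(1+\epsilon)b$ and $|y_j|\le2\epsilon b$. Consequently,
\[
\frac{\beta b}{2\kappa}\le x_i-x_j\le2b .
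\]
By \eqref{eq:step2}, a firing raises $v_j$ by at most $2\eta b\le qb/2$. So $v_j$ stops in the stated interval, and the bound $|v_j|\le qb/\beta$ persists. The total increase is at most $2\epsilon b$, and each firing contributes at least $\eta\beta b/(2\kappa)$. The number of firings is thus at most $4\epsilon\kappa/(\eta\beta)\le1/\eta$.
\end{proof}

We can now prove the main result.

\begin{theorem}[\textit{\textbf{Rate of SS-CD}}]\label{th:main}
Let $d=1$, let $\Gcal$ be connected, and assume \eqref{eq:step}. For all functions $f_i$ and every initial $\lambda$, there is a schedule such that, for all $t$ and $k$,
\[
\Delta^{[t]}\le\exp\Big(Cn^5-\frac{c\,\eta\,t}{\kappa^2\log(2\kappa)}\Big)\Delta^0,\qquad
\Ebb\Delta^k\le\exp\Big(Cn^5-\frac{c\,\eta\,k}{n\,\kappa^2\log(2\kappa)}\Big)\Delta^0 .
\]
Here $c>0$ is an absolute constant, and $C$ depends only on $\kappa$ and $N$.
\end{theorem}
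\begin{proof}
Assume $\Delta^0>0$. Apply Lemma \ref{lem:concentrate}, and relabel the core so that $|v_1|\ge|v_2|,|v_3|$.

\emph{One wave.} We perform waves $s=1,2,\ldots$, at first one after the other. Let $a_s$ be the value of $|v_1|$ before wave $s$. Stage $0$ of the wave is a flip. For $g\ge1$, stage $g$ consists of a push at every node $i$ of generation $g-1$, with $b=a_sq^{g-1}$ and $\sigma=\sigma_i^s$. For $i\in K$, the sign $\sigma_i^s$ is the one that Lemma \ref{lem:flip}(a) gives to $v_i'$. Every other node inherits the sign of its parent.

We claim that, before wave $s$, we have $|v_2|,|v_3|\le a_s$ and
\begin{equation}\label{eq:before}
|v_j|\le a_sq^g/\beta,\qquad\sigma_j^sv_j\le a_sq^g/4\qquad\text{for all }j\text{ of generation }g\ge1 .
\end{equation}
For $s=1$ this follows from Lemma \ref{lem:concentrate}, because $g\le n-4$.

Assume the claim for some $s$. Since $Nq/\beta=\epsilon$, every node $i$ of generation $g\ge0$ has $|z_i|\le\epsilon a_sq^g$ until stage $g+1$ begins. So Lemma \ref{lem:flip} applies at stage $0$. By induction on $g$, Lemma \ref{lem:push} applies at every later stage, and after stage $g$ we have
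\begin{equation}\label{eq:after}
\beta a_sq^g\le\sigma_j^sv_j\le a_sq^g\qquad\text{for all }j\text{ of generation }g .
\end{equation}
By Lemma \ref{lem:flip}, we have $|v_2|,|v_3|\le a_{s+1}$, $\beta a_s\le a_{s+1}\le(1-\frac1{2\kappa})a_s$ and $\sigma_j^{s+1}=-\sigma_j^s$. Thus \eqref{eq:after} implies the claim for $s+1$.

After wave $s$ we have $\norm{y}_1\le2na_s$. Also, \eqref{eq:energy} gives $a_1^2\le2n\kappa\Delta^0$. Hence, after wave $s$,
\begin{equation}\label{eq:decay}
\Delta\le4\kappa n^3e^{-(s-1)/\kappa}\Delta^0 .
\end{equation}

\emph{Overlapping the waves.} The pushes of one stage involve disjoint sets of nodes. Every stage therefore fits into a slot of $O(\kappa\log(2\kappa)/\eta)$ rounds, with an absolute constant. Place stage $g$ of wave $s$ in slot $2s+g$.

Stage $g$ involves only nodes of generations $g-1$ and $g$. Two stages $g$ and $g'$ can thus share a node only if $|g-g'|\le1$, and such stages are placed in different slots, in their original order. So the rounds are matchings, and only commuting firings have been reordered.

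The first $s$ waves are complete after $2s+n$ slots. The firings of later waves can be commuted to the end, where they only lower $\Delta$, so \eqref{eq:decay} holds at that time. Adding the $O(n^5/\eta)$ initial rounds gives the first bound. Lemma \ref{lem:async} gives the second.
\end{proof}

By Remark \ref{rem:limit}, this rate is optimal up to a factor that depends only on $\kappa$ and $N$. For instance, attach one extra leaf to an interior node of a path. Then $N=3$, and on averaging SU-CD has rate $\Theta(\eta/n^3)$, while SS-CD has rate $\Theta(\eta/n)$.

\subsection{Schedules that do not depend on the data, and the case $d>1$}\label{sec:oblivious}

The schedule of Theorem \ref{th:main} depends on the instance. For averaging, linearity removes this dependence. Here $\kappa=1$, and firing $(i,j)$ multiplies each of the $d$ coordinates of the estimates by the matrix $I-\eta(e_i-e_j)(e_i-e_j)^T$. A finite schedule inside a set $S$ thus acts as a doubly stochastic matrix $W$, which has $\norm{W}_2\le1$.

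Let $J_S$ be the matrix that averages exactly over $S$. We call the schedule a \emph{$\delta$-mixer} of $S$ if $\norm{W-J_S}_2\le\delta$.

Every connected set of $m$ nodes has a $\delta$-mixer with
\begin{equation}\label{eq:slow}
O\big(m^2\log(m/\delta)/\eta\big)\text{ rounds.}
\end{equation}
Indeed, the proof of Lemma \ref{lem:relax} applies unchanged to the averaging of vectors. For the initial estimates $\theta_i=e_i$, its quantity $X$ equals $\frac12\norm{W-J_S}_F^2$.

\begin{lemma}\label{lem:merge}
Let $S$ be partitioned into $r$ parts, each having a $\delta$-mixer with $t$ rounds. Suppose that, for every zero-sum vector on $S$, some schedule of $t'$ rounds inside $S$ multiplies its Euclidean norm by at most $\delta/\sqrt r$. Then $S$ has a $2\delta$-mixer with $t+(r-1)t'$ rounds.
\end{lemma}
\begin{proof}
Run the $r$ mixers in parallel. Their matrix is
\[
W=J_S+\sum_{l=1}^{r-1}u_lu_l^T+Z ,
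\]
where $\norm{Z}_2\le\delta$ and the $u_l$ form an orthonormal basis of the zero-sum vectors that are constant on each part.

Let $U_0=I$. For $l=1,\ldots,r-1$, append the schedule that shrinks the vector $U_{l-1}u_l$, and let $U_l$ be the matrix of all the rounds appended so far. Later rounds do not increase norms, so $U=U_{r-1}$ satisfies $\norm{Uu_l}_2\le\delta/\sqrt r$ for every $l$. Hence $\norm{UW-J_S}_2\le2\delta$.
\end{proof}

Let $h\ge1$ be an upper bound on the size of any connected set of nodes whose degrees in $\Gcal$ are all at most two. We can always take $h=n$, and $h=1$ if the minimum degree is at least three.

\begin{theorem}[\textit{\textbf{Rate of a data-independent schedule}}]\label{th:oblivious}
Let $\Gcal$ be connected with $N\ge3$, and let $\eta\le10^{-7}/N$. There is a periodic schedule, depending only on $\Gcal$ and $\eta$, such that every averaging problem, in any dimension, satisfies
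\[
\Delta^{[t]}\le\exp\Big(Cn^5-\frac{c\,\eta\,t}{h^{2/3}+\log n}\Big)\Delta^0,\qquad
\Ebb\Delta^k\le\exp\Big(Cn^5-\frac{c\,\eta\,k}{n\,(h^{2/3}+\log n)}\Big)\Delta^0 .
\]
The constants $c,C>0$ depend only on $N$, and the period has $O((h^{2/3}+\log n)n^5/\eta)$ rounds.
\end{theorem}
\begin{proof}
\emph{Regions.} Choose a maximal family of disjoint cores, each consisting of a node and three of its neighbors. By maximality, every node of degree at least three lies in one of these cores or is adjacent to one.

Start one region at each core. Add every other node that is adjacent to a core to the region of one such core. The remaining nodes have degree at most two, so each connected component that they form has at most $h$ nodes and at most two outgoing edges. Add each component to an adjacent region. Every region is now connected, contains a core, and has $O(h)$ nodes and $O(1)$ outgoing edges.

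\emph{Hierarchy.} Contracting the regions gives a connected graph of bounded degree, and we take a spanning tree of it. A tree of bounded degree with at least two nodes has an edge that leaves a constant fraction of the nodes on each side. Splitting recursively gives a binary hierarchy of connected unions of regions, of depth $H=O(\log n)$.

Let $\delta=2^{-H-1}e^{-n^5}$. Every set in the hierarchy is connected and contains a core. Theorem \ref{th:main}, applied to the subgraph that it induces, shows that any zero-sum vector on it can be shrunk by the factor $\delta/\sqrt n$ in $t'=O(n^5/\eta)$ rounds.

\emph{Mixing one region.} Let the region have $m$ nodes, and put $s=\lceil m^{1/3}\rceil$. In a rooted spanning tree of the region, repeatedly cut off a minimal rooted subtree with at least $s$ nodes. This partitions the region into $O(m^{2/3})$ connected parts with at most $Ns$ nodes each. By \eqref{eq:slow}, each part has a $\delta$-mixer with $O(m^{2/3}n^5/\eta)$ rounds. By Lemma \ref{lem:merge}, the region has a $2\delta$-mixer with $O(h^{2/3}n^5/\eta)$ rounds.

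\emph{Mixing the graph.} Apply Lemma \ref{lem:merge} with $r=2$ up the hierarchy. Each level doubles the error and adds $t'$ rounds. We obtain an $e^{-n^5}$-mixer of $\Gcal$ with $O((h^{2/3}+\log n)n^5/\eta)$ rounds. When it is repeated, each period multiplies $\Delta$ by at most $e^{-2n^5}$, and $\Delta$ does not increase in between. This is the first bound, and Lemma \ref{lem:async} gives the second.
\end{proof}

For bounded degree and a constant admissible stepsize, the rate per round in Theorem \ref{th:oblivious} is always $\Omega(n^{-2/3})$. This exceeds the worst-case order $1/n$ obtained with momentum.

\subsection{Paths and cycles}

A connected graph without a node of degree three or more is a path or a cycle. There the spectral gap, of order $1/n^2$, cannot be avoided. This holds even for a rule that knows the instance and chooses which nodes activate.

\begin{theorem}[\textit{\textbf{No speedup on paths and cycles}}]\label{th:cycle}
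Let $\Gcal$ be the path or the cycle with nodes $1,\ldots,n$ in this order, where $n\ge6$. Consider averaging with the initial estimates $\theta_j=\cos(2\pi j/n)$. For every $\eta\le1/2$ and every sequence of $k$ firings,
\[
\Delta\ge n^{-7}\exp(-C\eta k/n^3)\,\Delta^0 ,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
The path is a subgraph of the cycle, so it suffices to treat the cycle. Fix the sequence, and apply the same firings to the points $(\cos(2\pi j/n),\sin(2\pi j/n))$ of the plane. For a set $I$ of three nodes, let $V_I$ be the signed area of the triangle formed by their points, taken in cyclic order. Initially $V_I\ge16/n^3$.

Suppose that the edge $(i,i+1)$ fires. If $I$ contains both endpoints, $V_I$ is multiplied by $1-2\eta$. If it contains neither, $V_I$ is unchanged. The other triples come in pairs $\{i,j,l\}$ and $\{i+1,j,l\}$. Their areas $(V,V')$ become
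\[
\big((1-\eta)V+\eta V',\ \eta V+(1-\eta)V'\big),
\]
because exchanging $i$ for $i+1$ preserves the cyclic order. Hence all areas remain nonnegative, and they remain positive for triples without adjacent nodes.

Let $\alpha_I$ be the smallest distance on the cycle between two nodes of $I$, minus one. Define
\[
\Phi=\sum_{I:\,\alpha_I>0}\alpha_I^2\log V_I .
\]
Only the paired triples contribute to a change of $\Phi$. Take a pair whose parameters $\alpha,\alpha'$ are not both zero, and note that $|\alpha-\alpha'|\le1$. Put $w=\alpha^2+\alpha'^2$, $p=\alpha^2/w$ and $u=V/(V+V')$. The firing preserves $V+V'$ and replaces $u$ by $u^+=(1-2\eta)u+2\eta\cdot\frac12$.

Let $D(\cdot\|\cdot)$ be the binary relative entropy. It is nonnegative and convex in its second argument, and $D(p\|\frac12)\le(2p-1)^2$. The pair therefore lowers $\Phi$ by
\[
w\big[D(p\|u^+)-D(p\|u)\big]\le2\eta w\,D(p\|\tfrac12)\le2\eta\,\frac{(\alpha^2-\alpha'^2)^2}{\alpha^2+\alpha'^2}\le4\eta .
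\]
There are at most $n^2/2$ pairs, so one firing lowers $\Phi$ by at most $2\eta n^2$. Since $\sum_I\alpha_I^2=\Omega(n^5)$, after $k$ firings some triangle has area at least $16n^{-3}\exp(-O(\eta k/n^3))$.

The second coordinates stay in $[-1,1]$. This area is thus at most $\max_j\theta_j-\min_j\theta_j\le2\sqrt\Delta$. As $\Delta^0=n/4$, the claim follows.
\end{proof}

\section{Plain Gossip on the Grid}

The bound \eqref{eq:step} excludes both exact averaging, $\eta=1/2$, and, on sparse graphs, the stepsize of \cite{pick}. We can remove it when the nodes can be grouped into large blocks with few neighboring blocks, because a firing between two relaxed blocks is a small step for the blocks.

\begin{theorem}[\textit{\textbf{Any stepsize on the grid}}]\label{th:grid}
Let $\Gcal$ be the square grid with $n\ge4$ nodes, and let $0<\eta\le1/2$. There are constants $c,C>0$, depending only on $\kappa$ and $\eta$, with the following properties.
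\begin{itemize}
\item[(a)] For $d=1$, every instance has a schedule with $\Delta^{[t]}\le\exp(Cn^6-ct)\Delta^0$.
\item[(b)] One periodic schedule gives $\Delta^{[t]}\le\exp(Cn^6-ct/\log n)\Delta^0$ for all averaging problems, in any dimension.
\end{itemize}
Under random activations, the same bounds hold for $\Ebb\Delta^k$ with $k/n$ in place of $t$.
\end{theorem}
\begin{proof}
In this proof, constants depend on $\kappa$ and $\eta$. Let $w=\lceil10^4(4\kappa)^6\rceil$. Grids of bounded size are covered by Lemma \ref{lem:relax} and \eqref{eq:slow}. We prove (a) for all rectangular grids whose sides are at least $3w$.

\emph{Blocks.} Split each side into at least three intervals with lengths in $[w,2w]$. This gives $n'$ blocks, which form a grid of maximum degree $4$. Define the charge of a block as the sum of the charges of its nodes, and its level as $w^2$ times its common level after relaxation. As a function of the charge, this level has difference quotients in $[1/(4\kappa),1]$.

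Relaxing two adjacent blocks and then firing one edge between them is a firing of the block system, with stepsize $\eta/w^2$. The block system thus satisfies \eqref{eq:step}, with $4\kappa$ in place of $\kappa$ and $N=4$. We run the construction of Theorem \ref{th:main} on it, with the corresponding $\beta$, $\epsilon$ and $q$. It remains to replace the exact relaxations of blocks by firings.

\emph{Initial phase.} Take the $O(n^5)$ rounds of Lemma \ref{lem:concentrate} for the block system, followed by a relaxation of every block. Since $a\ge e^{-O(n)}$ times the initial $\ell_1$ norm of the block charges, we want that norm not to be too small. We therefore first relax the blocks internally, by Lemma \ref{lem:relax}, for as long as it is below $\frac12\norm{y}_1$. The block charges do not change during this time, so $\norm{y}_1$ decays at a constant rate per round. If this never ends, (a) holds.

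Otherwise, we simulate the rounds of Lemma \ref{lem:concentrate}, using $O(n)$ rounds for each relaxation. By Lemmas \ref{lem:basic} and \ref{lem:relax}, the total $\ell_1$ error can be kept below $q^{n'}a/2$. After $O(n^6)$ rounds, \eqref{eq:before} holds for $s=1$.

\emph{Waves.} We perform each pass of a flip by relaxing the union of its three blocks up to an $\ell_1$ error $\epsilon a_s$, which is all that Lemma \ref{lem:flip} requires. For a push with parameter $b$, we plan the exact block firings from the current block charges, and append a relaxation of the blocks involved. We then simulate these $O(1)$ operations with a total $\ell_1$ error of at most $qb/8$. The variables $\sigma v_j$ end in $[qb/8,\,7qb/8]$, which is enough for \eqref{eq:after}. The variables of the edges that are not fired are exactly unchanged.

To bound the number of rounds, we check that during wave $s$ every block of generation $g$ satisfies
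\begin{equation}\label{eq:block}
\sum_{i\in\text{block}}|y_i|=O(a_sq^g)
\end{equation}
between operations. This holds at the start of the first wave, by the choice of the error above. Each pass or push leaves its blocks relaxed up to the stated error. Their $\ell_1$ norms are then at most $2a_s$ after a pass and at most $2b$ after a push, whatever they were before. For a block of generation $g$, both bounds are at most $2a_sq^{g-1}$. Every block takes part in every wave, and $a_s\le a_{s+1}/\beta$, so \eqref{eq:block} persists.

By \eqref{eq:block}, each operation needs only a constant relative accuracy on a bounded number of nodes. By Lemma \ref{lem:relax}, every stage thus takes $O(1)$ rounds. Also, \eqref{eq:block} gives $\Delta=O(n^2a_s^2)$ after wave $s$. Overlapping the waves as in Theorem \ref{th:main} proves (a).

\emph{Averaging.} Split the grid recursively into four rectangles by halving both sides as evenly as possible, and stop when a side is below $3w$. The sides of each rectangle differ by at most one, so the smallest rectangles have bounded size. The depth is $H=O(\log n)$.

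Let $\delta=2^{-H}e^{-n^6}$. Take $\delta$-mixers of the smallest rectangles from \eqref{eq:slow}. Then apply Lemma \ref{lem:merge} with $r=4$ at each level, using (a) with $t'=O(n^6)$. This gives an $e^{-n^6}$-mixer with $O(n^6\log n)$ rounds, and repeating it proves (b). The last claim follows from Lemma \ref{lem:async}.
\end{proof}

Table \ref{tab:grid} compares the asymptotic rates for averaging on the grid. In the asynchronous model, one round corresponds to order $n$ iterations.

\begin{table}[t]
\centering
\caption{Asymptotic rates per round for averaging on the square grid with $n$ nodes}\label{tab:grid}
\begin{tabular}{|lll|}\hline
Method & Update & Rate\\\hline
Randomized gossip \cite{boyd}, SU-CD \cite{pick} & plain & $\Theta(1/n)$\\
Guarantees for greedy selection \cite{gge,pick} & plain & $\Theta(1/n)$\\
Accelerated gossip \cite{even} & with momentum & $\Theta(1/\sqrt n)$\\
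SS-CD, one schedule for all data & plain & $\Omega(1/\log n)$\\
SS-CD, schedule depending on the data & plain & $\Theta(1)$\\\hline
\end{tabular}
\end{table}

\section{Discussion}

For scalar problems with bounded degree, bounded condition number and a small constant stepsize, we have determined the best asymptotic rate that neighbor choice can guarantee when waiting is allowed. It is of order $\eta/n^3$ per iteration on paths and cycles, and of order $\eta/n$ on every other connected graph. The factor $N$ found in \cite{gge,pick} thus limits what one step can gain, but not what a sequence of steps can gain. For averaging, much of this gain needs no knowledge of the data. In particular, a lower bound on the convergence time of plain gossip that holds for all orders and all accuracies cannot be proportional to $\gamma^{-1}\log(1/\text{accuracy})$.

The gain appears only at accuracies that are exponentially small in a power of $n$. Our constants are large, and we assume exact arithmetic. All the schedules need the whole graph in advance, and those of Theorems \ref{th:main} and \ref{th:grid}(a) also need the solution. We report no simulations, since the regime covered by the proofs is far beyond machine precision. The main open problem is to shorten the transient, ideally to the time that SU-CD needs for moderate accuracy.

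Three other questions remain. We do not know whether Theorem \ref{th:main} holds for every $\eta\le1/2$ on all graphs with $N\ge3$, or whether the factor $h^{2/3}+\log n$ in Theorem \ref{th:oblivious} is necessary. Finally, the construction stores charge at nodes that wait. If every activation must lead to an update, the classification of graphs may be different.

\end{document}
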